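# The Memory Cost of Multi-Task Learning with Excess Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting tasks by excess risk protects multi-task learning from label noise, but the optimal risk of each task is unknown. Existing methods that estimate these risks separately keep a model-sized object for every task. We determine how much of this memory is necessary. Consider $m\ge48$ tasks with bounded convex Lipschitz losses on the unit ball of $\mathbb R^d$. A learner with $S$ bits of memory takes $t$ steps, cycling in a fixed order through $n$ examples that each carry labels for all tasks. For $d\gtrsim\sqrt n+\log m$, we prove that its worst-case gap to the min-max excess risk is
$$\Omega\left(\min\left\{1,\sqrt{\frac1n+\frac{md}{St}}\right\}\right).$$
The bound holds even for smooth losses, and even if the learner may lose any fixed factor against the optimum. A simple algorithm matches it up to logarithmic factors whenever the memory can hold a constant number of models and counters for the $m$ tasks. In this regime, reaching the statistical rate in one pass costs one model of memory per task, up to logarithmic factors. With known optimal risks, a constant number of models suffices.

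## 1 Introduction

In multi-task learning (MTL), the tasks that share a model often differ in the quality of their labels. A method that favors tasks with large losses can then spend its effort on noise. ExcessMTL (He et al., 2024) instead favors tasks with large *excess risks*, that is, tasks whose risk is far above the best achievable value. This objective depends on $m$ unknown numbers, each of which is the optimal value of a separate learning problem.

Existing methods pay for these numbers with memory. Zhang et al. (2024) train one auxiliary model per task. ExcessMTL replaces auxiliary training by a Taylor approximation, but still stores one $d$-dimensional accumulator per task. Loss-based weighting needs neither. Since the missing information consists of only $m$ scalars, one might hope that a better estimator could use a small sketch per task, or a reference model shared by all tasks.

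In this work, we show that no such estimator exists for general convex losses in high dimension, when the tasks arrive together in a stream. The lower bound allows randomness, unlimited computation, and full access to the losses of the current example. It also allows any number of epochs in a fixed order.

The proof has three steps: i) we construct tasks of which only one can be substantially improved, ii) we show that testing whether a task is this one requires knowing a hidden vector of $\Omega(d)$ bits, and iii) we use label noise to prevent the learner from recovering that vector from a short stretch of data.

Together with a matching algorithm, this determines how far the guarantee of He et al. (2024) can be improved. Their analysis gives the rate $O(m\sqrt{\log m/t})$, assuming unbiased observations of the excess risks. Without that assumption, consider one-pass learners with room for $M\le m$ models. For $48\le m\le d$ and $m\le t\lesssim d^2$, the optimal rate is $\sqrt{m/(Mt)}$, up to logarithmic factors.

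## 2 Preliminaries

### 2.1 Excess Risks

Let $\Theta$ be the Euclidean unit ball in $\mathbb R^d$. An example $z$ contains an input and a label for each of $m$ tasks. An *instance* consists of known per-sample losses $\mathcal L_1,\dots,\mathcal L_m$ and an unknown distribution of $z$. Throughout, each $\mathcal L_i(\cdot\,;z)$ is convex and $1$-Lipschitz on $\mathbb R^d$, and takes values in $[-1,1]$ on $\Theta$. The risk, optimal risk and excess risk of task $i$ are
$$\ell_i(\theta)=\mathbb E\,\mathcal L_i(\theta;z),\qquad \ell_i^*=\min_{\theta\in\Theta}\ell_i(\theta),\qquad \mathcal E_i(\theta)=\ell_i(\theta)-\ell_i^*.$$
A loss is $G$-smooth if its gradient is $G$-Lipschitz. Logarithms are natural.

### 2.2 Multi-Task Learning with Bounded Memory

Both kinds of learner below have free access to a random seed that is independent of the data.

**Definition 2.1 (Streaming learner).** A streaming learner reads $n$ i.i.d. examples in the same order for $p$ epochs, taking $t=np$ steps. Between steps it retains $S\ge1$ bits. Its next state is an arbitrary function of its current state, the current example and the step number. Its output $\hat\theta\in\Theta$ is a function of the final state.

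Training on fresh data is the case $p=1$. Our lower bound comes from a distributed model in which nothing written down is ever erased.

**Definition 2.2 (Sharded learner).** An i.i.d. dataset is split into any finite number of disjoint shards, each with at most $b$ examples. The shards write a public transcript of $T\ge1$ bits. The transcript so far determines which shard writes next. That shard writes a bit that is an arbitrary function of its data and the transcript. The output $\hat\theta\in\Theta$ is a function of the final transcript.

## 3 Excess-Risk Balancing with Bounded Memory

Section 3.1 states the objective, and Section 3.2 gives an algorithm with adjustable memory. Section 3.3 compares the memory of existing methods. Section 3.4 presents the lower bounds and the resulting minimax rate.

### 3.1 Motivations and Objectives

The target of excess-risk balancing is
$$\mathrm{OPT}=\min_{\theta\in\Theta}\max_{i\in[m]}\mathcal E_i(\theta).$$
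He et al. (2024) validate their excess risk estimate only up to a constant multiplier. A useful lower bound should therefore cover approximate balancing as well. For $C\ge1$, we ask for the smallest $\varepsilon$ such that a learner can guarantee, on every instance,
$$\mathbb E\max_i\mathcal E_i(\hat\theta)\le C\cdot\mathrm{OPT}+\varepsilon. \tag{1}$$

### 3.2 Algorithm

Algorithm 1 adapts the multi-stage method of Zhang et al. (2024) so that only $M$ auxiliary models are stored at once. Its role is to show that our lower bound is tight.

Let $n\ge2$, $g=\lceil m/(Mp)\rceil$ and $\tau=\lfloor\lfloor n/2\rfloor/g\rfloor$. If $\tau=0$, the algorithm outputs $0$. Otherwise, the first halves of the epochs contain $pg\ge\lceil m/M\rceil$ disjoint time windows, each with $\tau$ distinct examples.

**Finite precision.** Let $\mathrm{Step}(\theta,v)$ project $\theta-v/\sqrt\tau$ onto $\Theta$ and then round each coordinate toward zero to a multiple of $1/(\tau\sqrt d)$. Let $\tilde{\mathcal L}_i$ be the loss rounded toward zero to a multiple of $1/\tau$. The symbol $\nabla$ denotes any subgradient.

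> **Algorithm 1: Balancing with $M$ auxiliary models**
>
> **Optimal risk estimation.** Split the tasks into $\lceil m/M\rceil$ groups of size at most $M$, and give each group a window. In that window, do the following for all tasks $i$ of the group in parallel.
> 1. Start from $\theta_i^{(1)}=0$ and set $\theta_i^{(s+1)}=\mathrm{Step}\big(\theta_i^{(s)},\nabla\mathcal L_i(\theta_i^{(s)};z^{(s)})\big)$.
> 2. Keep $\hat\ell_i=\frac1\tau\sum_{s\le\tau}\tilde{\mathcal L}_i(\theta_i^{(s)};z^{(s)})$ and discard the model.
>
> **Multiplicative weight update.** Use $\tau$ examples from the second half of the last epoch. Start from $\theta^{(1)}=0$ and let $\eta_\alpha=\sqrt{\log(2m)/\tau}$. For $s=1,\dots,\tau$:
> 1. Set $\alpha_i^{(s)}\propto\exp\big(\eta_\alpha\sum_{r<s}e_i^{(r)}\big)$, normalized to sum to one.
> 2. Set $e_i^{(s)}=\tilde{\mathcal L}_i(\theta^{(s)};z^{(s)})-\hat\ell_i$.
> 3. Set $\theta^{(s+1)}=\mathrm{Step}\big(\theta^{(s)},\sum_i\alpha_i^{(s)}\nabla\mathcal L_i(\theta^{(s)};z^{(s)})\big)$.
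>
> **Output** $\hat\theta=\frac1\tau\sum_{s\le\tau}\theta^{(s)}$.

### 3.3 Conceptual Comparison

**GroupDRO** (Sagawa et al., 2020) minimizes the largest raw risk. When every step reveals all tasks, mirror descent solves this problem at rate $O(\sqrt{\log m/t})$ while storing $O(d+m)$ numbers (Nemirovski et al., 2009).

**ExcessMTL** (He et al., 2024) stores $\Theta(md)$ numbers in its diagonal curvature estimates. Our lower bound shows that no replacement for this estimator can be much smaller and still give the statistical rate in one pass. We do not claim that ExcessMTL attains that rate.

**MERO** (Zhang et al., 2024) attains the rate $\tilde O(\sqrt{\log m/t})$ with unknown optimal risks by using $m$ auxiliary models. Their Remark 5 notes this overhead and suggests changing the objective when it is prohibitive.

**DoReMi** (Xie et al., 2023) makes such a change: it measures every loss against one reference model. Our bound rules out recovering (1) at the statistical rate in this way, for any constant $C$ and large $m$.

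### 3.4 Theoretical Analysis

We begin with the main result.

**Theorem 3.1 (Memory Lower Bound).** *There is an absolute constant $c>0$ such that the following holds. Suppose (i) $C\ge1$, (ii) $m\ge48$ and (iii) $cd\ge C^2\log(md)+C\sqrt n$. For every streaming learner, there is an instance with $20C$-smooth losses on which*
$$\mathbb E\max_i\mathcal E_i(\hat\theta)\ \ge\ C\cdot\mathrm{OPT}+\frac{c}{C^2}\min\left\{1,\sqrt{\frac1n+\frac{md}{St}}\right\}.$$

Under these conditions, guaranteeing (1) with $\varepsilon<c/C^2$ requires $St\ge c^2md/(C^4\varepsilon^2)$. The proof is in Appendix B. Algorithm 1 achieves this trade-off.

**Theorem 3.2 (Convergence).** *For $n\ge2$ and $M\in[m]$, Algorithm 1 uses $O((Md+m)\log(nd))$ bits and satisfies*
$$\mathbb E\max_i\mathcal E_i(\hat\theta)\le\mathrm{OPT}+O\left(\sqrt{\log(2m)\left(\frac1n+\frac{m}{Mt}\right)}\right).$$
*If the optimal risks are given, one epoch and $O((d+m)\log(nd))$ bits suffice for a gap of $O(\sqrt{\log(2m)/n})$.*

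The proof is in Appendix C. The second statement shows that the product $md$ is due entirely to the unknown optimal risks. Taking the largest $M\le m$ that fits in memory gives the minimax rate.

**Corollary 3.3 (Minimax Rate).** *Suppose the conditions of Theorem 3.1 hold with $C=1$, $n\ge2$, and $S$ is at least a sufficiently large constant times $(d+m)\log(nd)$. The best worst-case value of $\mathbb E\max_i\mathcal E_i(\hat\theta)-\mathrm{OPT}$ over streaming learners is*
$$\min\left\{1,\sqrt{\frac1n+\frac{md}{St}}\right\}$$
*up to a factor $O(\sqrt{\log m\,\log(nd)})$.*

Theorem 3.1 follows from a statement about sharded data.

**Theorem 3.4 (Communication Lower Bound).** *Let $c_0=10^{-7}$. Suppose (i) $C\ge1$, (ii) $m\ge48$ and (iii) $c_0d\ge C^2\log(md)+C\sqrt b$. For every sharded learner with $T\le c_0md/C^2$, there is an instance with $20C$-smooth losses on which*
$$\mathbb E\max_i\mathcal E_i(\hat\theta)\ \ge\ C\cdot\mathrm{OPT}+\frac{c_0}{C\sqrt b}.$$

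A single shard of size $b$ already achieves the gap $O(\sqrt{\log m/b})$ by Theorem 3.2. Thus, until $\Omega(md)$ bits have been written, any number of shards is essentially no better than one. The proof is in Appendix A.

## 4 Hard Instances

We now construct the instances for Theorem 3.4. Set
$$\gamma=\frac1{40C},\qquad\delta=\frac{\gamma}{20\sqrt b},\qquad\lambda=\frac{\gamma^2d}{200},\qquad N=\lceil e^{40\lambda}\rceil.$$
These definitions and the hypotheses of the theorem give
$$md\le e^\lambda,\qquad 2\delta b\le\lambda,\qquad 2\delta^2bd=\lambda,\qquad T\le\lambda m/4\le e^\lambda. \tag{2}$$

### 4.1 Inputs and Losses

**Codewords.** Fix a set $W\subset\{\pm1/\sqrt d\}^d$ of $mN$ vectors with $|\langle w,w'\rangle|\le\gamma$ for all distinct $w,w'\in W$. Such a set exists because, by Hoeffding's inequality, independent uniform vectors fail with probability at most $(mN)^2e^{-\gamma^2d/2}\le e^{84\lambda-100\lambda}<1$. Partition $W$ into sets $W_1,\dots,W_m$ of size $N$.

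**Losses.** For $A\subseteq W$, define
$$\psi_A(\theta)=\max\Big\{0,\ \max_{w\in A}\langle w,\theta\rangle-\gamma\Big\},\qquad \phi_A(\theta)=\min_{v\in\mathbb R^d}\Big\{\psi_A(v)+\frac{\|v-\theta\|^2}{2\gamma}\Big\},$$
with $\psi_\emptyset=0$. Functions of the form $\psi_A$, for a random subset $A$ of a code, are due to Feldman (2016). The Moreau envelope $\phi_A$ is convex, $1$-Lipschitz and $(1/\gamma)$-smooth, and satisfies
$$\max\{0,\psi_A-\gamma/2\}\le\phi_A\le\psi_A. \tag{3}$$
An example $z=(A,y_1,\dots,y_m)$ has an input $A\subseteq W$ and labels $y_i\in\{\pm1/\sqrt d\}^d$. The losses are
$$\mathcal L_i(\theta;z)=\tfrac12\big(\phi_{A\cap W_i}(\theta)-\langle y_i,\theta\rangle\big).$$
They meet the requirements of Section 2.1 and are $20C$-smooth.

### 4.2 Noise Injection Scheme

An instance is indexed by clean labels $u=(u_1,\dots,u_m)\in W_1\times\dots\times W_m$ and a special task $j\in[m]$. The observed label $y_i$ is obtained by flipping each sign of $u_i$ with probability $(1-\delta)/2$, so that $\mathbb Ey_i=\delta u_i$. The input $A$ contains each codeword with probability $\delta$, except that it never contains $u_j$. All these choices are independent.

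### 4.3 Analysis of the Excess Risks

**Lemma 4.1.** *On the instance $(u,j)$, we have $\mathrm{OPT}\le\frac54\delta\gamma$ and $\mathcal E_j(\theta)\ge\frac\delta2(1-\langle u_j,\theta\rangle)$ for every $\theta\in\Theta$.*

*Proof.* Since $u_j\notin A$, (3) gives $\phi_{A\cap W_i}(u_j)=0$ for every $i$. Hence $2\ell_j(u_j)=-\delta$, whereas $2\ell_j(\theta)\ge-\delta\langle u_j,\theta\rangle\ge-\delta$. This proves the second claim and shows that $\mathcal E_j(u_j)=0$.

For $i\ne j$, the input contains $u_i$ with probability $\delta$. By (3),
$$2\ell_i(\theta)\ge\delta\big(\langle u_i,\theta\rangle-\tfrac32\gamma\big)-\delta\langle u_i,\theta\rangle=-\tfrac32\delta\gamma.$$
Also $2\ell_i(u_j)=-\delta\langle u_i,u_j\rangle\le\delta\gamma$. Therefore $\mathcal E_i(u_j)\le\frac54\delta\gamma$. ∎

The tasks barely conflict, since $u_j$ is nearly optimal for all of them. The difficulty is to find $j$. For $\|\theta\|\le\gamma$, the risk of task $i$ equals $-\delta\langle u_i,\theta\rangle/2$ whichever task is special, so no Taylor expansion of the risks at the origin reveals it. The learner must check whether $u_i$ ever occurs in an input. It can watch only a tiny fraction of the codewords, so it must know $u_i$ at the time of the check.

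## 5 Related Work

**Min-max excess risk** was studied as minimax regret by Agarwal and Zhang (2022). Zhang et al. (2024) gave stochastic approximation algorithms, which are the closest upper bounds to ours. Their optimality claim rests on the sample complexity lower bound for GroupDRO of Soma et al. (2022), which does not involve memory. We are not aware of an earlier memory lower bound that separates the two objectives.

**Memory lower bounds** for finding one planted deviation among many candidates were developed by Shamir (2014) and Dagan and Shamir (2018). Braverman et al. (2016) prove related communication bounds. We follow their strategy of comparing each alternative with a common null distribution. Brown et al. (2022) prove one-pass trade-offs between memory and samples for learning mixtures of subpopulations. Chen et al. (2022) show that continual PAC learning needs memory linear in the number of tasks when the tasks arrive one after another. In our setting, the stream is i.i.d., the losses are convex, and the problem needs little memory once $m$ scalars are revealed.

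**Reverse hypercontractivity** is due to Borell (1982), and Mossel et al. (2013) extended it to general product spaces. Lemma A.2 is a consequence of their result, and we include an elementary proof. The inequality has been used for many-player agreement problems (Mossel et al., 2006) and for converses in information theory (Liu et al., 2020). We use it in the same spirit to make Theorem 3.4 independent of the number of shards.

## 6 Conclusion

We have determined, up to logarithmic factors, the trade-off between memory and training steps for convex excess-risk balancing when $d\gtrsim\sqrt n+\log m$. The model-sized state that existing methods keep for each task is necessary for the statistical rate in one pass. Reducing it costs proportionally more steps.

The result has three limitations. First, time counts examples read, and each example labels all tasks. A learner that can request data for one task at a time, and pays only for those labels, can estimate the optimal risks in turn. Second, we do not cover reshuffling of individual examples between epochs. Third, our inputs are subsets of an exponentially large code, so special loss families may need less memory. The best dependence on $C$ also remains open.

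## A Proof for the Communication Lower Bound

We set up the notation and establish three lemmas before proving Theorem 3.4. Fix the learner's seed. By adding unused examples, assume that every shard has exactly $b$ examples. Let $X_k$ and $Y_k$ be the inputs and labels of shard $k$, let $Y=(Y_k)_k$, and let $\Pi\in\{0,1\}^T$ be the transcript.

**Null distribution.** Draw $U$ uniformly from $W_1\times\dots\times W_m$. Under $\mathbb P_j$, the data come from the instance $(U,j)$. Under $\mathbb P_0$, the labels are generated in the same way, but *every* codeword enters each input with probability $\delta$. So under $\mathbb P_0$, the $X_k$ are independent of one another and of $(U,Y)$.

Let $Z_{k,w}$ be the event that $w$ occurs in no input of shard $k$. Under $\mathbb P_0$ these events are independent, and by (2) each has probability
$$\beta=(1-\delta)^b\ge e^{-2\delta b}\ge e^{-\lambda}.$$
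The law $\mathbb P_j$ is $\mathbb P_0$ conditioned on $\bigcap_kZ_{k,U_j}$.

**Likelihood ratio.** A transcript $\pi$ occurs exactly when each shard's data are consistent with the bits that it writes in $\pi$. Hence there are sets $R_k(\pi,y)$ such that
$$\{\Pi=\pi\}=\bigcap_k\{X_k\in R_k(\pi,Y_k)\}.$$
Define
$$\rho_k(\pi,y)=\mathbb P_0\big(X_k\in R_k(\pi,y)\big),\qquad r_{k,w}(\pi,y)=\beta^{-1}\,\mathbb P_0\big(Z_{k,w}\mid X_k\in R_k(\pi,y)\big),$$
the latter when $\rho_k(\pi,y)>0$. Under $\mathbb P_0$ and given $(U,Y,\Pi)$, the $X_k$ remain independent, and each is conditioned only on $X_k\in R_k(\Pi,Y_k)$. By Bayes' rule, the likelihood ratio of $(U,Y,\Pi)$ is
$$\frac{d\mathbb P_j}{d\mathbb P_0}(U,Y,\Pi)=\prod_kr_{k,U_j}(\Pi,Y_k). \tag{4}$$
At most $T$ shards write in a given $\pi$. All other shards have $\rho_k=r_{k,w}=1$.

**Watched codewords.** If $\rho_k(\pi,y)\ge2^{-T}/8$, define
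$$H_k(\pi,y)=\Big\{w\in W: r_{k,w}(\pi,y)<1-\frac1{2T}\Big\}.$$
Otherwise let $H_k(\pi,y)=\emptyset$. The first lemma says that a shard watches few codewords.

**Lemma A.1.** *For all $k,\pi,y$, we have $|H_k(\pi,y)|\le h:=e^{6\lambda}$.*

*Proof.* Suppose $\rho_k\ge2^{-T}/8$. The law of $X_k$ conditioned on $R_k(\pi,y)$ has KL divergence $\log(1/\rho_k)\le(T+3)\log2\le3T$ from its unconditioned law. Apply data processing to the indicators of the events $Z_{k,w}$. KL divergence from a product law is at least the sum of the marginal divergences. With Pinsker's inequality, this gives
$$3T\ge\sum_w\mathrm{KL}\big(\mathrm{Ber}(\beta r_{k,w})\,\|\,\mathrm{Ber}(\beta)\big)\ge2\beta^2\sum_w(1-r_{k,w})^2\ge\frac{\beta^2|H_k|}{2T^2}.$$
So $|H_k|\le6T^3/\beta^2$. Each of $6$, $T$ and $1/\beta$ is at most $e^\lambda$. ∎

For a nonnegative variable $V$ on a finite probability space, write $\mathbb G[V]=\exp\mathbb E\log V$, with $\log0=-\infty$. This geometric mean is multiplicative, concave in $V$, and at most $\mathbb EV$.

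**Lemma A.2 (Reverse hypercontractivity).** *Let $(\xi_s,\zeta_s)$, $s=1,\dots,D$, be independent pairs of random signs with $\mathbb P(\zeta_s=v\mid\xi_s)\ge1/4$ for both signs $v$. For every $f\ge0$,*
$$\mathbb G\big[\mathbb E[f(\zeta)\mid\xi]\big]^{1/4}\ge\mathbb E\big[f(\zeta)^{1/4}\big].$$

*Proof.* We first show that, for $x\ge0$,
$$\log\big(\tfrac14+\tfrac34x\big)\ge4(x^{1/4}-1)-\tfrac14(x-1). \tag{5}$$
Put $a=\frac14+\frac34x$. The left side minus the right side vanishes at $x=1$ and has derivative $\frac3{4a}+\frac14-x^{-3/4}$. For $x\ge1$, the AM–GM inequality gives $\frac3{4a}+\frac14\ge\frac3{4x}+\frac14\ge x^{-3/4}$. For $0<x\le1$, it gives $x^{3/4}\le a\le1$, so $x^{-3/4}\ge\frac1a\ge\frac3{4a}+\frac14$. The difference is therefore minimized at $x=1$, which proves (5).

Let $D=1$ and let $\mu$ be the law of $\zeta$. The case $f=0$ is trivial, so normalize $\mathbb E_\mu f=1$. The conditional law of $\zeta$ given $\xi$ can be written as $\frac14\mu+\frac34\nu_\xi$, where the probability laws $\nu_\xi$ average to $\mu$. Concavity of the logarithm and (5) give
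$$\mathbb E\log\mathbb E[f(\zeta)\mid\xi]\ge\mathbb E_\mu\log\big(\tfrac14+\tfrac34f\big)\ge4\big(\mathbb E_\mu f^{1/4}-1\big)\ge4\log\mathbb E_\mu f^{1/4}.$$

For $D>1$, let primes denote coordinates $2,\dots,D$, and set $F(v,\xi')=\mathbb E[f(v,\zeta')\mid\xi']$. We apply the case $D=1$, then concavity of $\mathbb G$, then induction:
$$\mathbb G\big[\mathbb E[f(\zeta)\mid\xi]\big]^{1/4}\ge\mathbb G_{\xi'}\big[\mathbb E_{\zeta_1}F(\zeta_1,\xi')^{1/4}\big]\ge\mathbb E_{\zeta_1}\Big[\mathbb G_{\xi'}[F(\zeta_1,\xi')]^{1/4}\Big]\ge\mathbb E\big[f(\zeta)^{1/4}\big].\qquad∎$$

The pooled labels of all shards may determine $U$. The next lemma shows that shards guessing separately still succeed with exponentially small probability, however many there are.

**Lemma A.3.** *Fix $\pi$, a set $J\subseteq[m]$, and a shard $k(j)$ for each $j\in J$. Then*
$$\mathbb P_0\big(U_j\in H_{k(j)}(\pi,Y_{k(j)})\text{ for all }j\in J\big)\le e^{-13\lambda|J|/4}.$$

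*Proof.* Let $J_k=\{j\in J:k(j)=k\}$. Let $f_k(u,y)$ be the indicator that $u_j\in H_k(\pi,y)$ for all $j\in J_k$, and put $g_k(u)=\mathbb E[f_k(u,Y_k)\mid U=u]$. The $Y_k$ are independent given $U$, so the probability to be bounded is $\mathbb E\prod_kg_k(U)$.

We compare all the shards with one shard that has cleaner labels. Let $Y'$ contain $b$ labels per task, generated from $U$ with flip probability $(1-2\delta)/2$. Obtain $Y''$ by flipping each sign of $Y'$ independently with probability $1/4$. Given $U$, the array $Y''$ has the law of $Y_k$. Define
$$F_k(u,y')=\mathbb E[f_k(u,Y'')\mid Y'=y'],$$
where the expectation is over the additional flips. Apply Lemma A.2 conditionally on $U=u$. Since $f_k^{1/4}=f_k$,
$$\mathbb E\Big[\prod_kF_k(u,Y')\,\Big|\,U=u\Big]\ge\prod_k\mathbb G\big[F_k(u,Y')\mid U=u\big]\ge\prod_kg_k(u)^4. \tag{6}$$

The function $F_k(\cdot,y')$ depends only on $u_{J_k}$, and by Lemma A.1 its sum over $u_{J_k}$ is at most $h^{|J_k|}$. The sets $J_k$ are disjoint, so $\sum_{u_J}\prod_kF_k(u,y')\le h^{|J|}$. Let $Y'_{(j)}$ be the labels of task $j$ in $Y'$. The pairs $(U_j,Y'_{(j)})$ are independent across $j$. Conditioning on $Y'$ therefore gives
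$$\mathbb E\prod_kF_k(U,Y')\le h^{|J|}\prod_{j\in J}q_j,\qquad q_j=\mathbb E\max_{w\in W_j}\mathbb P(U_j=w\mid Y'_{(j)}). \tag{7}$$

Let $Q_w$ be the law of $Y'_{(j)}$ given $U_j=w$. It is supported on $2^{bd}$ arrays and satisfies $\sum_yQ_w(y)^2=((1+4\delta^2)/2)^{bd}$. By Cauchy–Schwarz and (2),
$$q_j=\frac1N\sum_y\max_wQ_w(y)\le\frac1N\Big(2^{bd}\sum_{w,y}Q_w(y)^2\Big)^{1/2}\le\frac{e^{2\delta^2bd}}{\sqrt N}\le e^{-19\lambda}.$$
Finally, Jensen's inequality, (6) and (7) yield
$$\Big(\mathbb E\prod_kg_k(U)\Big)^4\le\mathbb E\prod_kg_k(U)^4\le\big(e^{6\lambda}e^{-19\lambda}\big)^{|J|}.\qquad∎$$

**Proof of Theorem 3.4.** Call task $j$ *tested* if $U_j\in H_k(\Pi,Y_k)$ for some $k$.

*Few tasks are tested.* Let $s=\lceil m/4\rceil$. Take a union bound over the $2^T$ transcripts, and over the at most $(mT)^s\le e^{2\lambda s}$ ways to choose $s$ tasks and a writing shard for each. By Lemma A.3 and (2),
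$$\mathbb P_0(\text{at least }s\text{ tasks are tested})\le2^Te^{-5\lambda s/4}\le e^{-\lambda m/16}\le\tfrac18.$$

*The transcript is rarely exceptional.* Given $(U,Y)$, a transcript $\pi$ has $\mathbb P_0$-probability $\prod_k\rho_k(\pi,Y_k)\le\min_k\rho_k(\pi,Y_k)$. Summing over transcripts gives
$$\mathbb P_0\big(\min_k\rho_k(\Pi,Y_k)<2^{-T}/8\big)\le\tfrac18.$$

*The output is close to few clean labels.* Suppose that $a\ge1$ tasks satisfy $\langle U_j,\hat\theta\rangle\ge1/2$. Summing over these tasks gives $a/2\le\|\sum_jU_j\|\le\sqrt{a+\gamma a^2}$. Since $\gamma\le1/40$, we get $a\le4$.

*Change of measure.* Let $B_j$ be the event that $\min_k\rho_k(\Pi,Y_k)\ge2^{-T}/8$, task $j$ is not tested, and $\langle U_j,\hat\theta\rangle<1/2$. With $\mathbb P_0$-probability at least $3/4$, at least $3m/4-4\ge2m/3$ of these events occur. Hence $\frac1m\sum_j\mathbb P_0(B_j)\ge1/2$.

The event $B_j$ is determined by $(U,Y,\Pi)$. On it, the ratio (4) is at least $(1-\frac1{2T})^T\ge1/2$. Therefore
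$$\frac1m\sum_j\mathbb P_j\big(\langle U_j,\hat\theta\rangle<\tfrac12\big)\ge\tfrac14.$$
This holds for every seed, and thus for a random seed. So on some instance $(u,j)$, we have $\langle u_j,\hat\theta\rangle<1/2$ with probability at least $1/4$. Lemma 4.1 then gives $\mathbb E\,\mathcal E_j(\hat\theta)\ge\delta/16$ and $C\cdot\mathrm{OPT}\le\delta/32$. The difference is at least
$$\frac\delta{32}=\frac1{25600\,C\sqrt b}\ge\frac{c_0}{C\sqrt b}.\qquad∎$$

## B Proof for the Memory Lower Bound

We combine Theorem 3.4 with the standard two-point bound.

**Lemma B.1.** *For every learner using $n$ examples, there is an instance with linear losses and $\mathrm{OPT}=0$ on which $\mathbb E\max_i\mathcal E_i(\hat\theta)\ge1/(8\sqrt n)$.*

*Proof.* Fix a unit vector $v$ and let $a=1/(4\sqrt n)$. Let $z\in\{\pm1\}$ have mean $\pm a$. Set $\mathcal L_1(\theta;z)=z\langle v,\theta\rangle$ and let all other losses be zero. Then $\mathrm{OPT}=0$ and $\mathcal E_1(\theta)=a(1\pm\langle v,\theta\rangle)$. The two laws of the dataset have KL divergence $na\log\frac{1+a}{1-a}\le4na^2=1/4$, so their total variation distance is at most $1/2$. The two excess risks are nonnegative and sum to $2a$ at every $\theta$. Their expectations under the respective laws therefore sum to at least $a$. ∎

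**Proof of Theorem 3.1.** Take $c\le c_0$ and let $K=\lfloor c_0md/(C^2Sp)\rfloor$.

Suppose $K\ge1$. Split the dataset into at most $K$ consecutive shards of size at most $b=\lceil n/K\rceil\le n$. In every epoch, each shard in turn runs the streaming learner on its examples and writes the resulting state. This is a sharded learner with the same output and with $T\le KSp\le c_0md/C^2$. Moreover,
$$b\le\max\Big\{1,\frac{2n}K\Big\}\le\max\Big\{1,\frac{4C^2St}{c_0md}\Big\}.$$
Theorem 3.4 gives an instance on which
$$\mathbb E\max_i\mathcal E_i(\hat\theta)-C\cdot\mathrm{OPT}\ge\frac{c_0^{3/2}}{2C^2}\min\Big\{1,\sqrt{\frac{md}{St}}\Big\}. \tag{8}$$

If $K=0$, then $1/\sqrt n>(\sqrt{c_0}/C)\sqrt{md/(St)}$, so (8) follows from Lemma B.1. In both cases, taking the larger of the bounds in (8) and Lemma B.1 proves the theorem for a sufficiently small absolute constant $c$. ∎

## C Proof for Convergence

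We use two standard facts (Cesa-Bianchi and Lugosi, 2006). Exponential weights with gains in $[-2,2]$ and our step size $\eta_\alpha$ has regret $O(\sqrt{\tau\log(2m)})$. For $m$ martingales that start at zero and have increments bounded by $2$, the expected largest absolute value at time $\tau$ is also $O(\sqrt{\tau\log(2m)})$. We also need a regret bound that accounts for rounding.

**Lemma C.1.** *Let $F_1,\dots,F_\tau$ be convex and $1$-Lipschitz. Let $\theta^{(1)}=0$ and $\theta^{(s+1)}=\mathrm{Step}(\theta^{(s)},\nabla F_s(\theta^{(s)}))$. Then $\sum_s\big(F_s(\theta^{(s)})-F_s(\theta)\big)\le3\sqrt\tau$ for every $\theta\in\Theta$.*

*Proof.* Rounding stays in $\Theta$ and moves a point by at most $1/\tau$. It thus changes the squared distance to $\theta$ by at most $4/\tau$. By convexity and nonexpansiveness of the projection,
$$\|\theta^{(s+1)}-\theta\|^2\le\|\theta^{(s)}-\theta\|^2-\frac2{\sqrt\tau}\big(F_s(\theta^{(s)})-F_s(\theta)\big)+\frac5\tau.$$
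Sum over $s$ and use $\|\theta\|\le1$. ∎

**Proof of Theorem 3.2.** The algorithm stores at most $M$ current models, a running sum of models, and $O(m)$ scalars. Model coordinates are multiples of $1/(\tau\sqrt d)$, and the scalars are multiples of $1/\tau^2$. All have magnitude at most $2\tau$, which gives the memory bound.

We have $g/n\le1/n+m/(Mt)$. If $\tau=0$, then $g/n>1/3$, and the claim holds because excess risks are at most $2$. Otherwise $1/\tau\le6g/n$, so it suffices to prove a gap of $O(\kappa)$, where $\kappa=\sqrt{\log(2m)/\tau}$.

*Optimal risk estimation.* Let $\theta_i^*$ minimize $\ell_i$. Using $\ell_i(\theta_i^{(s)})\ge\ell_i^*$ on the left and Lemma C.1 on the right,
$$\frac1\tau\sum_s\big(\mathcal L_i(\theta_i^{(s)};z^{(s)})-\ell_i(\theta_i^{(s)})\big)-\frac1\tau\ \le\ \hat\ell_i-\ell_i^*\ \le\ \frac1\tau\sum_s\big(\mathcal L_i(\theta_i^*;z^{(s)})-\ell_i^*\big)+\frac4{\sqrt\tau}.$$
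Each run starts from zero and uses distinct examples, so both sums are martingales. The maximal bound requires no independence between tasks. Hence $\Gamma=\max_i|\hat\ell_i-\ell_i^*|$ satisfies $\mathbb E\Gamma=O(\kappa)$.

*Multiplicative weight update.* Condition on the first half of the data. This fixes the $\hat\ell_i$ and leaves the second half i.i.d. Let $f_i=\ell_i-\hat\ell_i$, and let $\theta^*$ attain $\mathrm{OPT}$. Then
$$\begin{aligned}
\mathbb E\max_if_i(\hat\theta)
&\le\mathbb E\max_i\frac1\tau\sum_se_i^{(s)}+O(\kappa)\\
&\le\mathbb E\,\frac1\tau\sum_{s,i}\alpha_i^{(s)}e_i^{(s)}+O(\kappa)\\
&\le\mathbb E\,\frac1\tau\sum_{s,i}\alpha_i^{(s)}\big(\mathcal L_i(\theta^*;z^{(s)})-\hat\ell_i\big)+O(\kappa)\\
&\le\max_if_i(\theta^*)+O(\kappa).
\end{aligned}$$
The first line uses convexity and the martingale bound. The second uses the regret of exponential weights. The third uses Lemma C.1 with $F_s=\sum_i\alpha_i^{(s)}\mathcal L_i(\cdot\,;z^{(s)})$. The fourth holds because $\alpha^{(s)}$ is independent of $z^{(s)}$. Rounding the losses contributes $O(1/\tau)$ in total.

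Since $|f_i-\mathcal E_i|\le\Gamma$, removing the conditioning gives
$$\mathbb E\max_i\mathcal E_i(\hat\theta)\le\mathrm{OPT}+2\,\mathbb E\Gamma+O(\kappa)=\mathrm{OPT}+O(\kappa).$$
If the optimal risks are given, run only the second phase, with $\tau=n$ and with $\hat\ell_i$ equal to $\ell_i^*$ rounded toward zero to a multiple of $1/n$. The same calculation proves the last statement. ∎
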